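# Sublinear Graph Verification with a Betweenness Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the cost of verifying a graph with betweenness queries falls as the number of errors grows. A known graph $\hat G$ and a hidden graph $G$ share $n$ vertices, and both are connected, unweighted and of bounded degree. The task is to accept if $G=\hat G$ and to reject if the edge sets differ in at least $t$ pairs. Certifying even one edge can take $\Omega(n)$ queries, yet we prove that $n^{3/2+o(1)}/t$ queries always suffice. The bound improves to $n^{1+o(1)}/t$ if edges have only been added, or if $\hat G$ is bipartite, has polynomial growth or has logarithmic diameter. In these cases it is optimal up to the factor $n^{o(1)}$. The proofs rule out edges without recovering any distance. The same tool learns a bounded-degree graph with $O(n^{7/5+\varepsilon})$ betweenness queries, improving the previous bound of $\tilde O(n^{3/2})$.

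## 1. Introduction and previous work

An operator who holds a map of a network may want to know that every link on it is correct. Often a cheaper check would do, one that raises an alarm when the map has become badly wrong. If each measurement is costly, such a check should use far fewer measurements than there are routers.

Earlier work treats the exact problems. With a distance oracle, Kannan et al. (2018) verify a bounded-degree graph with $n^{1+o(1)}$ queries and learn one with $\tilde O(n^{3/2})$ queries. Buraczewski and Gawrychowski (2026) lowered the learning bound to $n^{4/3+o(1)}$. The betweenness oracle of Abrahamsen et al. (2016) only reports whether one vertex is on a shortest path joining two others. The best bounds we know of for this oracle are the following.

**Theorem 1 (Abrahamsen et al. (2016); Janardhanan (2017))** *A connected graph of bounded degree can be learned with $\tilde O(n^{3/2})$ betweenness queries. It can be verified with $n^{1+O(\sqrt{\log\log n/\log n})}$ betweenness queries, and verification requires $\Omega(n)$.*

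The lower bound of Janardhanan (2017) moves one leaf of a caterpillar into its spine, so the hidden graph is almost correct. This leads to the question of this paper. *If many edges are wrong, can a betweenness oracle notice it with sublinearly many queries?* Distance between graphs is measured here as in bounded-degree property testing (Goldreich and Ron, 2002), but we cannot ask for neighbours. The approximate reconstruction problem of Mathieu and Zhou (2013) is different, as it asks for estimates of all distances.

The difficulty is particular to betweenness. With a distance oracle, one query confirms an edge, and two vertices whose distances from a third differ by 2 cannot be adjacent. These conclusions hold whatever else is wrong with the graph. With a betweenness oracle, confirming one given edge of a caterpillar takes $\Omega(n)$ queries, since any leaf that no query mentions might subdivide it. Janardhanan's algorithm first confirms all edges and then certifies distances by induction along entire shortest paths. A sublinear algorithm cannot afford either step.

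We answer the question affirmatively in Theorem 8. The main idea is to take a short path of $\hat G$ and count its steps that do not lead towards a given vertex. These counts cannot be very different at the two ends of a hidden edge, even if no edge of the path is present in $G$.

Buraczewski and Gawrychowski (2026) point to the need for whole shortest paths as an obstacle to recursive learning with betweenness queries. Short paths avoid this obstacle, and Theorem 17 uses them to improve the learning bound of Theorem 1.

### 1.1. The problem

The known graph is $\hat G=(V,\hat E)$ and the hidden graph is $G=(V,E)$, with $|V|=n$. Both are connected and have maximum degree at most a constant $\Delta\ge2$. Hidden constants may depend on $\Delta$. We write $\hat\delta$ and $\delta$ for the two metrics, and $\hat N_r(v)$ for the ball of radius $r$ around $v$ in $\hat G$. A *non-edge* is a pair of distinct vertices that is not in $\hat E$.

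The query $\mathrm{bet}(u,v,w)$ is true when $\delta(u,v)+\delta(v,w)=\delta(u,w)$. A query *fails* if its answers in $G$ and $\hat G$ differ. We count only queries, not running time.

**Definition 2** *A **fault** is a pair in $E\,\triangle\,\hat E$. A **$t$-verifier** for $\hat G$ is a randomized algorithm that accepts with probability at least $2/3$ if $G=\hat G$, and rejects with probability at least $2/3$ if there are at least $t$ faults.*

## 2. Lower bound

The two oracles already differ on a path. The proof adapts the multi-scale argument used for testing sortedness (Ergün et al., 2000).

**Theorem 3** *Let $\hat G$ be a path and $2\le t\le n/4$. Every $t$-verifier needs $\Omega((n/t)\log t)$ betweenness queries, whereas $O(n/t)$ distance queries suffice.*

**Proof** Let the path be $1,\dots,n$, and let $T$ be the power of two with $2t\le T<4t$. Take $\lfloor n/T\rfloor$ disjoint windows of $T$ consecutive vertices. Choose a window and a power of two $k$ with $2\le k\le T/2$. Cut the window into blocks of $2k$ vertices, and reorder each block $u_1,\dots,u_k,v_1,\dots,v_k$ as $u_1,v_1,\dots,u_k,v_k$. The new order defines a path with at least $T/2\ge t$ faults, namely the pairs $u_iv_i$. There are $N=\lfloor n/T\rfloor(\log_2T-1)$ choices.

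Two vertices change their relative order only if they lie in opposite halves of one block. For a given pair this happens in at most one choice, so a query fails in at most three choices. Fix the random bits of a verifier that makes $q$ queries. On all but $3q$ choices it behaves exactly as it does on $\hat G$. Averaging over the random bits gives $3q/N\ge1/3$.

With distance queries, let vertex $i$ check that $\delta(1,i)=i-1$ and, if $i<n$, that $\delta(i,i+1)=1$. Every fault has an endpoint whose check fails. Hence $\Omega(t)$ checks fail, and it is enough to sample $O(n/t)$ of them. ■

**Observation 1** *A complete binary tree needs $\Omega(n/t)$ queries for $t\le n/4$, even when $\hat E\subseteq E$ is promised. Divide the pairs of sibling leaves into groups of $t$, and add an edge to every pair in one group. Only the distances of those pairs change, so a query detects at most one group.*

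## 3. Definitions

**Definition 4** *A **system of checklists** gives each vertex $v$ a set $Q_v$ of queries. Its size is $\sum_v|Q_v|$. A vertex $v$ **complains** if some query in $Q_v$ fails. The system **guards** a non-edge $ab$ if $a$ or $b$ complains in every allowed hidden graph with $ab\in E$.*

**Definition 5** *A **probe** is a path $x_0,\dots,x_\ell$ in $\hat G$. To **probe** $v$ is to add the $2\ell$ queries $\mathrm{bet}(x_{j-1},x_j,v)$ and $\mathrm{bet}(x_j,x_{j-1},v)$, for $1\le j\le\ell$, to $Q_v$. Put $\sigma_j(v)=\hat\delta(x_j,v)-\hat\delta(x_{j-1},v)$. The number of **misses** and the **slack** of $v$ are*
$$m(v)=|\{j:\sigma_j(v)\ne-1\}|,\qquad s(v)=\sum_{j=1}^{\ell}(1+\sigma_j(v))=\ell+\hat\delta(x_\ell,v)-\hat\delta(x_0,v).$$

Note that $m(v)\le s(v)\le2m(v)\le2\ell$.

**Definition 6** *Let $h\ge1$ be an integer. A **coarse** probe of height $h$ has length $\ell=100\cdot3^h$ and **levels** $X_i=\{v:m(v)<3^i\}$. A **fine** probe of height $h$ has length $\ell=100h$ and levels $X_i=\{v:s(v)\le2i\}$.*

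In both cases
$$\{v:s(v)=0\}=X_0\subseteq X_1\subseteq\dots\subseteq X_h\subseteq\{v:s(v)\le\ell/50\}.$$
Throughout, $K$ denotes a number that is at least $2\max_v|\hat N_\ell(v)|$. One can always take $K=2\Delta^{\ell+1}$.

**Definition 7** *A number $M$ is a **budget** if, for every nonempty set $H$ of non-edges, there are $r\ge1$ and a system of size at most $Mr/|H|$ that guards $r$ members of $H$.*

Given $H$, let $e(U)$ be the number of members of $H$ inside $U$. Let $e(A,B)$ be the number of ordered pairs $(a,b)\in A\times B$ with $ab\in H$. The sets $A$ and $B$ may overlap.

## 4. Main result

We say that $\hat G$ has *polynomial growth* if $|\hat N_r(v)|\le(r+1)^c$ for all $r$ and $v$, where $c$ is a constant.

**Theorem 8** *For $1\le t\le\Delta n$ there is a non-adaptive $t$-verifier that always accepts $\hat G$ and makes $O(Rn/t)$ betweenness queries, where*

*(a) $R=n^{1/2+O(1/\log\log n)}$ for every $\hat G$;*

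*(b) $R=n^{O(\sqrt{\log\log n/\log n})}$ if $\hat E\subseteq E$ is promised, or $\hat G$ is bipartite, or $\hat G$ has polynomial growth;*

*(c) $R=2^{O(D/\log D)}$ if $\hat G$ has diameter $D$. For $D=O(\log n)$ this is $n^{O(1/\log\log n)}$.*

Thus a constant fraction of wrong edges is always detected with $n^{1/2+o(1)}$ queries. The conditions on bipartiteness, growth and diameter concern only the known graph.

Section 4.1 reduces the theorem to guarding all non-edges, and Section 4.2 constructs the checklists. Three ingredients come from earlier work. Covering non-edges greedily is due to Kannan et al. (2018). Asking for directions at a median vertex follows Emamjomeh-Zadeh et al. (2016). Cutting at a level whose measure grows slowly is the argument of Indyk (2001) for near neighbours in $\ell_\infty$.

### 4.1. Edge verification

We reverse the usual order of the two steps and deduce the edges from the non-edges.

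**Lemma 9** *If a system of size at most $Rn$, with $R\ge1$, guards every non-edge, then there is a non-adaptive $t$-verifier that always accepts $\hat G$ and makes $O(Rn/t)$ queries.*

**Proof** Add to each $Q_u$ the queries $\mathrm{bet}(u,w,v)$ for all distinct $\hat G$-neighbours $v,w$ of $u$. These are all false in $\hat G$.

Suppose $uv\in\hat E\setminus E$, and let $w\ne v$ follow $u$ on a shortest path from $u$ to $v$ in $G$. If $uw\in\hat E$, then $u$ complains. Otherwise $uw$ is a guarded non-edge, so $u$ or $w$ complains. A fault in $E\setminus\hat E$ has a complaining endpoint by assumption. So every fault has an endpoint within $G$-distance 1 of a complaining vertex. Each vertex belongs to at most $2\Delta$ faults, so $t$ faults make at least $t/(2\Delta(\Delta+1))$ vertices complain.

Sample $k=\lceil4\Delta(\Delta+1)n/t\rceil$ vertices independently and uniformly. If their checklists have total size above $6k(R+\Delta^2)$, accept. This has probability at most $1/6$ by Markov's inequality. Otherwise ask all their queries and reject if one fails. With at least $t$ faults, the sample avoids all complaining vertices with probability at most $e^{-2}<1/6$. ■

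### 4.2. Non-edge verification

**Lemma 10 (Probe lemma)** *Suppose that $a$ and $b$ are probed along the same path, that neither complains, and that $ab\in E$. Then*

1. *$m(b)\le3m(a)+2$;*
2. *$s(b)\le s(a)+2$, provided that $\hat G$ is bipartite or all edges of the probe belong to $E$.*

**Proof** Put $w_j=\delta(x_{j-1},x_j)\ge1$ and $\tau_j(v)=\delta(x_j,v)-\delta(x_{j-1},v)$, an integer in $[-w_j,w_j]$. For $v\in\{a,b\}$, the two queries at step $j$ give
$$\tau_j(v)=-w_j\iff\sigma_j(v)=-1,\qquad \tau_j(v)=w_j\iff\sigma_j(v)=1.$$
Since $ab\in E$, the numbers $g_j=\delta(x_j,b)-\delta(x_j,a)$ lie in $\{-1,0,1\}$. Their increments are $g_j-g_{j-1}=\tau_j(b)-\tau_j(a)$.

If $\sigma_j(a)=-1$, the increment is nonnegative. If also $\sigma_j(b)\ne-1$, it is at least 1, and there are at least $m(b)-m(a)$ such steps. The $m(a)$ steps with $\sigma_j(a)\ne-1$ have increment at least $-2$. Hence $2\ge g_\ell-g_0\ge m(b)-3m(a)$, which proves part 1.

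For part 2 we show that every increment equals $\sigma_j(b)-\sigma_j(a)$. If $w_j=1$, then $\tau_j$ and $\sigma_j$ agree at $a$ and $b$. If $\hat G$ is bipartite, then $\sigma_j$ takes only the values $\pm1$, so the increment is $w_j(\sigma_j(b)-\sigma_j(a))\in\{0,\pm2w_j\}$. Its absolute value is at most 2, so either it is zero or $w_j=1$. Summing gives $s(b)-s(a)=g_\ell-g_0\le2$. ■

In this section we use fine probes only when $\hat G$ is bipartite or $\hat E\subseteq E$ is promised. For either kind of probe, Lemma 10 then gives:

> $(*)$ Probing $a$ and $b$ guards the non-edge $ab$ whenever $a\in X_i$ and $b\notin X_{i+1}$ for some $i$.

A *median* of a set $B$ is a vertex $x\in V$ minimizing $\sum_{b\in B}\hat\delta(x,b)$.

**Lemma 11** *If $|A|\ge K$, then every vertex $x_0$ starts a probe with $|A\cap X_0|\ge|A|/K$. If a probe starts at a median of $B$, then $|B\cap X_h|\le\frac{50}{99}|B|$.*

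**Proof** At least $|A|/2$ vertices of $A$ lie outside $\hat N_\ell(x_0)$. Each has a shortest path from $x_0$ through one of the at most $K/2$ vertices at distance $\ell$. One such vertex $y$ serves at least $|A|/K$ of them. These have slack 0 along a shortest path from $x_0$ to $y$.

If $x_0$ is a median of $B$, the average slack on $B$ is at least $\ell$. With $\beta=|B\cap X_h|/|B|$, this gives $\beta/50+2(1-\beta)\ge1$, so $\beta\le50/99$. ■

We will use $\ln(99/50)>0.68$.

**Lemma 12** *If $M$ is a budget, then a system of size $O(M\log n)$ guards every non-edge.*

**Proof** Apply Definition 7 repeatedly to the set $H$ of non-edges not yet guarded, and take the union of the systems. A step costs at most $Mr/|H|\le M\sum_{j=|H|-r+1}^{|H|}1/j$. The total is at most $M\sum_{j\le n^2}1/j$. ■

Any one non-edge $ab$ is guarded by the single query $\mathrm{bet}(a,x,b)$, where $x$ is an interior vertex of a shortest path from $a$ to $b$ in $\hat G$. So the condition in Definition 7 holds automatically when $|H|\le M$. The next three lemmas deal with larger $H$ by probing a densest part of it.

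**Lemma 13** *Use probes of either kind, and let $0<\eta\le1$ satisfy $(1+\eta)^h\ge2\ln K$. Then $M=6\ell Kn^{1+\eta}/\eta$ is a budget.*

**Proof** Choose a nonempty $U$ maximizing $e(U)/|U|^{1+\eta}$. Comparison with $V$ gives $e(U)/|U|\ge|H|/n^{1+\eta}$. If $|U|<K$, then $e(U)\le K|U|$ and so $|H|\le M$.

Otherwise take the probe of Lemma 11 for $A=U$, starting at a median of $U$, and probe all of $U$. The fractions $\alpha_i=|U\cap X_i|/|U|$ lie in $[1/K,50/99]$ for $0\le i\le h$. Some $i<h$ has $\alpha_{i+1}^{1+\eta}\le\alpha_i$, since otherwise $\ln(1/\alpha_h)<(1+\eta)^{-h}\ln K\le1/2$.

By $(*)$, an unguarded member of $H$ inside $U$ lies inside $U\setminus X_i$ or inside $U\cap X_{i+1}$. By the choice of $U$, the guarded fraction of the $e(U)$ members is at least
$$1-(1-\alpha_i)^{1+\eta}-\alpha_{i+1}^{1+\eta}\ \ge\ (1-\alpha_i)\bigl(1-(1-\alpha_i)^\eta\bigr)\ \ge\ (1-\alpha_i)\eta\alpha_i\ \ge\ \frac{\eta}{3K}.$$
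The system has size $2\ell|U|$, which is at most $M/|H|$ per guarded member. ■

**Lemma 14** *Let $\hat G$ have diameter $D$. Use coarse probes, and define $\theta$ by $\theta^{\ell/2}=2K^{1/h}$. Then $M=4\ell Kn\theta^D$ is a budget.*

**Proof** Let $\mathrm{rad}(U)=\min_{x\in V}\max_{u\in U}\hat\delta(x,u)$. This does not increase on passing to a subset. Choose a nonempty $U$ maximizing $e(U)/(|U|\theta^{\mathrm{rad}(U)})$, so that $e(U)/|U|\ge|H|/(n\theta^D)$. As before, we may assume $|U|\ge K$.

Take the probe of Lemma 11 for $A=U$, starting at a vertex that attains $\mathrm{rad}(U)$. Probe all of $U$ and define $\alpha_i$ as before. Since $\alpha_h/\alpha_0\le K$, some $i<h$ has $\alpha_{i+1}\le K^{1/h}\alpha_i$. Every $u\in U\cap X_{i+1}$ satisfies
$$\hat\delta(x_\ell,u)=\hat\delta(x_0,u)-\ell+s(u)\le\mathrm{rad}(U)-\ell/2.$$
By $(*)$ and the choice of $U$, the guarded fraction is therefore at least
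$$1-(1-\alpha_i)-\alpha_{i+1}\theta^{-\ell/2}\ \ge\ \alpha_i/2\ \ge\ 1/(2K).$$
The system again has size $2\ell|U|$, which gives the claim. ■

In a general graph a coarse probe has too few levels for Lemma 13 to be useful. We gain by following the two endpoints of a non-edge separately.

**Lemma 15** *Let $k\ge1$ be an integer for which $\eta=(10^5\ln\Delta)^{1/k}-1$ is at most 1. Use coarse probes of height $h=2k+1$, with $K=2\Delta^{\ell+1}$. Then $M=4000\,\ell K^{1+1/\eta}n^{3/2+4\eta}$ is a budget.*

**Proof** Put $\gamma=\eta/\ln K\le1$ and
$$f(x,y)=(xy)^{1/2+2\eta}\,(x^\gamma+y^\gamma)^{1/(2\gamma)}.$$
This function is symmetric and increasing. It satisfies $f(x,y)\ge x$ for $x,y\ge1$, and $f(n,n)\le K^{1/\eta}n^{3/2+4\eta}$. Choose nonempty $A,B$ maximizing $e(A,B)/f(|A|,|B|)$, with $|A|\ge|B|$. Comparison with $(V,V)$ gives $e(A,B)/|A|\ge2|H|/f(n,n)$. If $|A|<K$, it follows that $|H|\le M$.

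Otherwise take the probe of Lemma 11 for $A$, starting at a median of $B$, and probe all of $A\cup B$. The system has size at most $4\ell|A|$. It suffices to show that it guards a fraction $1/(1000K)$ of the pairs counted by $e(A,B)$, since these give at least $e(A,B)/(2000K)$ members of $H$. Suppose it guards a smaller fraction.

*Subsets of $A$ and $B$.* Put
$$\omega=\frac{|A|^\gamma}{|A|^\gamma+|B|^\gamma},\qquad\xi=\frac{1+\omega}2,\qquad\zeta=1-\frac\omega2.$$
Then $\frac12\le\zeta\le\frac34\le\xi\le1$ and $\xi+\zeta=\frac32$. By maximality, subsets of $A$ and $B$ of relative sizes at most $\alpha$ and $\beta$ contain at most a fraction
$$\phi(\alpha,\beta)=(\alpha\beta)^{1/2+2\eta}\bigl(\omega\alpha^\gamma+(1-\omega)\beta^\gamma\bigr)^{1/(2\gamma)}$$
of the pairs. The power mean inequality gives
$$\phi(1-\alpha,1)\le\sqrt{(1-\alpha)(1-\omega\alpha)}\le1-\xi\alpha,\qquad\phi(1,1-\beta)\le1-\zeta\beta.\tag{1}$$
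For $\alpha\in[1/K,1]$ we have $\gamma\ln(1/\alpha)\le\eta$. So $e^{-u}\le1-u+u^2/2$ yields $\alpha^\gamma-1\le(1-\eta/2)\gamma\ln\alpha$. Using $\ln z\le z-1$ on the last factor of $\phi$, we get
$$\phi(\alpha,\beta)\le\alpha^{\xi+\eta}\beta^{\zeta+\eta}\qquad\text{for }\alpha,\beta\in[1/K,1].\tag{2}$$

*Growth of the levels.* Let $\alpha_i=|A\cap X_i|/|A|$ for even $i$ and $\alpha_i=|B\cap X_i|/|B|$ for odd $i$. Put $\lambda_i=\ln(1/\alpha_i)$ and $c(z)=-\ln(z-0.001)$. We show by induction that $\alpha_i\ge1/K$ for all $i\le h$, and that for $i<h$
$$\begin{aligned}(\zeta+\eta)\lambda_{i+1}&\le(1-\xi)\lambda_i+c(\xi)&&\text{if $i$ is even},\\(\xi+\eta)\lambda_{i+1}&\le(1-\zeta)\lambda_i+c(\zeta)&&\text{if $i$ is odd}.\end{aligned}\tag{3}$$
Lemma 11 gives $\alpha_0\ge1/K$. Let $i$ be even with $\alpha_i\ge1/K$, and put $\beta=\max(\alpha_{i+1},1/K)$. By $(*)$, every unguarded pair lies in $(A\setminus X_i)\times B$ or in $(A\cap X_i)\times(B\cap X_{i+1})$. So (1), (2) and our supposition give
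$$\xi\alpha_i-\alpha_i^{\xi}\beta^{\zeta+\eta}\le\frac1{1000K}\le\frac{\alpha_i}{1000}.$$
This rearranges to $(\zeta+\eta)\ln(1/\beta)\le(1-\xi)\lambda_i+c(\xi)$. Since $(1-\xi)/\zeta\le\frac12$ and $c(\xi)<1$, we have $\ln(1/\beta)\le\frac12\ln K+2<\ln K$. Hence $\beta=\alpha_{i+1}>1/K$, as required. For odd $i$, exchange $A$ with $B$ and $\xi$ with $\zeta$.

*The contradiction.* Define
$$\rho=\frac{(1-\xi)(1-\zeta)}{\xi\zeta}=1-\frac1{2\xi\zeta}\in\Bigl[0,\frac19\Bigr],\qquad\lambda^*=2\xi c(\xi)+2(1-\xi)c(\zeta).$$
For odd $i\le h-2$, the two lines of (3) combine to give $(1+\eta)\lambda_{i+2}\le\rho\lambda_i+(1-\rho)\lambda^*$. Hence $\lambda_{i+2}-\lambda^*\le\frac{\rho}{1+\eta}(\lambda_i-\lambda^*)$. Also $\lambda_1\le\ln K\le600\cdot9^k\ln\Delta$, so
$$\lambda_h\le\lambda^*+\frac{600\ln\Delta}{(1+\eta)^k}=\lambda^*+0.006.$$
On $[\frac12,1]$ we have $c(z)\le(1-z)/z+0.003$, and therefore
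$$\lambda^*\le2(1-\xi)+2\rho\xi+0.006\le2-\tfrac{16}9\xi+0.006\le\tfrac23+0.006.$$
Thus $\lambda_h<0.68$. But $h$ is odd and the probe starts at a median of $B$, so Lemma 11 gives $\lambda_h>0.68$. ■

**Proof [Proof of Theorem 8]** By Lemmas 9 and 12, a budget $M\ge n$ gives $R=O((M/n)\log n)$. We may assume that $n$ is large.

For (a), apply Lemma 15 with $k=\lceil\frac12\log_9\ln n\rceil$. Then $\ell$ and $\ln K$ are $O(\sqrt{\log n})$, and $\eta=\Theta(1/\log\log n)$. So $M=n^{3/2+O(1/\log\log n)}$.

For (b), let $h=\lceil\sqrt{\ln n\ln\ln n}\rceil$. In the first two cases use fine probes with $K=2\Delta^{\ell+1}$. Under polynomial growth use coarse probes with $K=2(\ell+1)^c$. In every case $\ell K=2^{O(h)}$. Lemma 13 then applies with $\eta=C(\ln h)/h$ for a large constant $C$, and gives $M=n\,2^{O(h)}$.

For (c), apply Lemma 14 with $h=\lceil\frac12\log_3D\rceil$ and $K=2\Delta^{\ell+1}$. Then $\ell=O(\sqrt D)$ and $\ln\theta=O(1/h)$, so $M=n\,2^{O(D/\log D)}$. The factor $\log n$ is absorbed because $D=\Omega(\log n)$. ■

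**Remark 16** *If the verifier may also ask whether a given edge is present, the bound in (b) holds for all graphs. Each probed vertex then checks the $\ell$ edges of its probe as well, so part 2 of Lemma 10 applies. In particular this covers the distance oracle, for which such a bound can also be extracted from the recursion of Kannan et al. (2018).*

## 5. Graph learning

**Theorem 17** *For every fixed $\varepsilon>0$, the graph $G$ can be learned with probability $1-o(1)$ using $O(n^{7/5+\varepsilon})$ betweenness queries. If $G$ has diameter $D$, it can also be learned deterministically using $O(Dn^{1+\varepsilon})$ betweenness queries.*

There is no known graph in this section. All probes are fine, and their paths, slacks and levels are taken in $G$. Once an edge $xy$ is known, two queries determine $\delta(y,v)-\delta(x,v)$ for any $v$.

For a fixed vertex $x$, write $u\preceq v$ when $\mathrm{bet}(x,u,v)$ is true. This is a partial order whose cover relations are edges of $G$. One pass through a set finds a minimal or a maximal element of it.

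Suppose we have a list of $d$ vertices other than $x$ that includes all neighbours of $x$. A minimal element of the list is a neighbour. Deleting it together with everything above it, and repeating, finds all neighbours with $O(d)$ queries. As in Buraczewski and Gawrychowski (2026), we use the current lists to explore the graph while computing shorter ones.

We first obtain rough distances, which will locate approximate medians.

**Lemma 18** *With probability $1-o(1)$, $O(n^{7/5})$ queries give all distances in $G$ to within $T=n^{2/5}\ln n$.*

**Proof** We begin by finding a spanning tree with the splitting method of Abrahamsen et al. (2016). Fix a root $x$ and its order $\preceq$. Call $S\subseteq V$ a *piece* if it has a least element and contains $v$ whenever $u\preceq v\preceq w$ with $u,w\in S$. Then $V$ is a piece.

For $y\in S$ put $S_y=\{v\in S:v\succeq y\}$. If $y$ is not the least element, then $S_y$ and $S\setminus S_y$ are pieces. They are joined by an edge from $y$ to any maximal element of $\{v\in S:v\prec y\}$. Splitting recursively therefore produces a spanning tree.

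To balance the splits when $|S|\ge4$, let $z\in S$ be maximal subject to $|S_z|>|S|/2$. The sets $S_y$ of its at most $\Delta$ upper neighbours in $S$ cover $S_z\setminus\{z\}$. So one of them has relative size in $[1/(4\Delta),1/2]$. Comparing every $y$ with $O(\log n)$ random members of $S$ finds, with probability $1-O(n^{-2})$, a set $S_y$ of relative size in $[1/(8\Delta),3/4]$. The tree costs $O(n\log^2n)$ queries in total.

For $1\le p\le n$, take the root together with the smallest residue class of tree depths modulo $\lceil p\rceil$. This set has $O(n/p)$ vertices, and every vertex is within tree distance $p$ of it. Let $Z$ and $Y$ be these sets for $p=n^{3/5}$ and $p=n^{2/5}$ respectively.

For each $z\in Z$, query the change of $\delta(z,\cdot)$ along every tree edge. This gives all distances from $Z$ exactly. For each $y\in Y$, query the change of $\delta(y,\cdot)$ along each tree edge independently with probability $n^{-1/5}$. With high probability these two steps cost $O(n^{7/5})$ queries.

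To estimate $\delta(y,v)$, take $z\in Z$ within tree distance $n^{3/5}$ of $v$. Add to $\delta(y,z)$ the sampled changes on the tree path from $z$ to $v$, each multiplied by $n^{1/5}$. The estimate is unbiased, its random terms are bounded by $n^{1/5}$, and its variance is at most $n^{4/5}$. By Bernstein's inequality its error exceeds $T/2$ with probability $e^{-\Omega(\ln^2n)}$. A union bound finishes the proof, since every vertex is within distance $n^{2/5}\le T/2$ of $Y$. ■

Fix $\eta=\min(\varepsilon,1)/2$. Let $h$ be a sufficiently large even constant, and put $\ell=100h$ and $K=2\Delta^{\ell+1}$.

**Lemma 19 (Recursion step)** *Suppose that all distances are known to within $T\ge1$, and that every vertex has a list of at most $d$ vertices containing its neighbours. Let $A\ne\emptyset$ and $|B|\ge K$. Then $O(T(d+|B|)+|A|)$ queries produce sets $A_1,A_2\subseteq A$ and a partition $B=B_1\cup B_2$ such that*

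- *every vertex of $A$ with a neighbour in $B_j$ belongs to $A_j$;*
- *$|B_1|,|B_2|\ge|B|/K$;*
- *$|A_1||B_1|^\eta+|A_2||B_2|^\eta\le|A||B|^\eta$.*

**Proof** Start at a vertex $x_0$ minimizing the estimated average distance to $B$. Its true average is within $2T$ of the minimum. Explore the ball of radius $\ell$ around $x_0$ and query its edges against all of $B$. This costs $O(d+|B|)$ queries and finds a probe with $|B\cap X_0|\ge|B|/K$, which exists by Lemma 11.

If $|B\cap X_h|>\frac23|B|$, the average slack on $B$ is less than $3\ell/4$. Then moving from $x_0$ to $x_\ell$ lowers the average distance to $B$ by at least $\ell/4$, and we start again from $x_\ell$. After $O(T)$ attempts we have a probe for which $\beta_i=|B\cap X_i|/|B|$ lies in $[1/K,2/3]$ for all $i\le h$.

Query this probe against $A$ and put $\alpha_i=|A\cap X_i|/|A|$. We claim that some $1\le i<h$ satisfies
$$\alpha_{i+1}\beta_i^\eta+(1-\alpha_{i-1})(1-\beta_i)^\eta\le1.\tag{4}$$
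If not, then for each such $i$
$$\alpha_{i+1}\beta_i^\eta>1-(1-\alpha_{i-1})(1-\eta\beta_i)\ge\max(\alpha_{i-1},\eta\beta_i).$$
In particular $\alpha_{i+1}>\eta\beta_i\ge\eta/K$. Choose $\kappa\in(0,1)$, depending only on $\eta$, with $(2/3)^{1-\kappa}(2/\eta)^\kappa\le1$. Then
$$\beta_i\le(2/3)^{1-\kappa}(\alpha_{i+1}/\eta)^\kappa\le(\alpha_{i+1}/2)^\kappa,$$
and so $\alpha_{i-1}/2<(\alpha_{i+1}/2)^{1+\kappa\eta}$. Applying this for $i=3,5,\dots,h-1$ gives
$$(1+\kappa\eta)^{h/2-1}\ln2\le\ln(2/\alpha_2)\le\ln(2K/\eta).$$
The right side is linear in $h$, so this is false for large $h$. The claim follows.

For an $i$ satisfying (4), take
$$(A_1,B_1)=(A\cap X_{i+1},\,B\cap X_i),\qquad(A_2,B_2)=(A\setminus X_{i-1},\,B\setminus X_i).$$
The slacks of adjacent vertices differ by at most 2, which gives the first property. The second follows from the range of $\beta_i$, and the third is (4). ■

**Proof [Proof of Theorem 17]** Apply Lemma 18, and start with every list containing all other vertices. Suppose all lists have size at most $d$, and put $d_0=d/(4n^\eta)$. As long as $d_0\ge K$, we halve $d$ by repeating the following round.

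Let $A_0$ be the set of vertices whose lists are longer than $d/2$. Apply Lemma 19 recursively from $(A_0,V)$, stopping at $(A,B)$ when $A=\emptyset$ or $|B|\le d_0$. The recursion has depth $O(\log n)$. The sum of $|A||B|^\eta$ over the nodes at any one depth, or over all leaves, is at most $|A_0|n^\eta$.

For $a\in A_0$, the union of the sets $B$ over the leaves with $a\in A$ contains all neighbours of $a$. These unions have total size at most $d_0|A_0|n^\eta=|A_0|d/4$. So at least half of the vertices of $A_0$ obtain a list of size at most $d/2$. The others keep their old lists. After $O(\log n)$ rounds $d$ has been halved.

At an internal node $d\le4n^\eta|B|$, so the node costs $O(Tn^\eta|B|+|A|)$ queries. The sets $B$ at one depth are disjoint, so a round costs $O(Tn^{1+\eta}\log n)$. There are $O(\log^2n)$ rounds in all. Once $d_0<K$, all neighbours are found from the lists with $O(n^{1+\eta})$ queries. The total is $O(n^{7/5+\eta}\log^4n)=O(n^{7/5+\varepsilon})$.

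For the deterministic bound, omit Lemma 18 and estimate every distance by zero, so that $T=D$. ■

## 6. Open problems

For general graphs with both added and missing edges, our verification bounds do not match. When $t=\Theta(n)$, the worst-case complexity lies between $\Omega(\log n)$ and $n^{1/2+o(1)}$. The exponent $1/2$ comes from the factor 3 in Lemma 10. That factor arises only at missing probe edges whose ends are equidistant in $\hat G$ from a probed vertex. By Remark 16, a lower bound of $n^{\Omega(1)}$ would separate betweenness queries from distance queries polynomially.

For learning, the factor $n^{2/5}$ in Theorem 17 is spent entirely on locating approximate medians. We do not know whether betweenness queries can do this at amortized cost $n^{o(1)}$ per vertex in graphs of large diameter.
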